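\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ee}{\mathrm{e}}

\title{Formation Control and Network Localization via Orientation Estimation from Every Initial State on Uniformly Rooted Switching Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies formation control of $N$ numbered agents in $\mathbb R^n$ whose constant local frames are not aligned. The agents know $N$, measure relative positions and orientations of their neighbors, and exchange $N$ auxiliary matrices. We give a distributed law under which the formation converges exponentially from every initial state on every uniformly rooted switching digraph. It needs no knowledge of the graph and attains every rate below that of linear consensus, with a prefactor that depends on the trajectory. With a sufficiently small constant gain, the law tolerates small disturbances and obeys a uniform exponential bound, apart from the initial transient and at most $N-1$ later ones. No deterministic continuous law can guarantee fewer than $N-1$ such transients over these networks, and no deterministic sampled law fewer than $\lfloor (N-1)/2\rfloor$. The convergence results also apply to network localization.
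\end{abstract}

\section{Introduction}
A team of mobile agents can reach a prescribed shape by a linear consensus protocol when all of them share a compass \cite{survey}. Without one, the agents must also agree on an orientation. This is an agreement problem on $\SO(n)$, and it is the step at which global convergence is usually lost.

Direct alignment of planar frames works when the initial angles lie in a half circle \cite{oh}. To remove this restriction, Lee and Ahn run linear consensus on auxiliary vectors and recover a rotation from them, first in the plane \cite{lee2d} and then in 3-dimensional space \cite{source}; see also \cite{leesod}. The main theorem of \cite{source} gives exponential convergence of the formation on a fixed digraph with a rooted-out branch, provided that the initial auxiliary variables avoid an exceptional set. This set depends on the unknown frames and on the graph. Auxiliary variables had been used earlier for almost global synchronization, also on a given time-varying digraph \cite{scardovi,sarlette}. The QR-based controllers of \cite{thunberg} and the finite-time estimator of \cite{tran} are likewise almost global, as is the recent planar formation law of \cite{zhao} on general connected graphs. Hybrid feedback gives convergence from every initial state on fixed undirected trees \cite{bough,mariano}. The global result of \cite{absolute} allows digraphs but uses absolute attitudes.

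In this paper, we strengthen the theorem of \cite{source} in three ways, in every dimension $n\ge2$. First, the exceptional set is removed and the digraph may switch, as long as it is uniformly rooted. The root may change forever, and the initial controller states are arbitrary (Theorem~\ref{thm_main}). Second, with a small constant gain chosen from bounds on the consensus rate, we obtain an error bound that is uniform over networks and allows small persistent disturbances. After the initial transient, the error can flare up at most $N-1$ more times (Theorem~\ref{thm_uniform}). Third, we show that $N-1$ is the smallest number that a deterministic continuous law can guarantee over these networks. Discontinuous sampled laws still need $\lfloor(N-1)/2\rfloor$ (Corollary~\ref{cor_opt}). The price relative to \cite{source} is that the agents are numbered, know $N$, and exchange $N$ auxiliary matrices instead of one.

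Several ingredients come from earlier work. The coupling of the auxiliary variables and the position laws are those of \cite{source}, and the polar projection appears in \cite{sarlette}. That strongly coupled agents follow averaged dynamics is a known principle \cite{panteley}. Our preference for the smallest index that has reached everyone follows the MinMax algorithms of \cite{minmax}, which agree on totally ordered values in synchronous rounds with exact messages. The lower bound uses the topological view of distributed computing \cite{herlihy}, where approximate agreement on a cycle is known to have no wait-free solution for three processes \cite{alistarh}. To our knowledge, the estimator, its convergence from every state under switching, and the exact count of transients are new.

Section II contains preliminaries. Section III presents and analyzes the estimation law. Sections IV and V treat formation control and localization. Section VI proves the lower bounds, and Section VII concludes.

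\section{Preliminaries}
Let $n,N\ge2$, $\mathcal V=\{1,\dots,N\}$ and $\rho=\sqrt n$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. For $Z\in\mathbb R^{n\times(n-1)}$ we have $|Z|\le\rho\|Z\|$. The smallest of the $n-1$ singular values of $Z$ is denoted by $\sigma(Z)$; it is a $1$-Lipschitz function. For $x=(x_1,\dots,x_N)$, let $\diam x=\max_{i,j}|x_i-x_j|$.

\subsection{Consensus Property}
A \emph{network} is a family of measurable weights $a_{ij}:[0,\infty)\to[0,\bar a]$, $i\ne j$. Agent $i$ \emph{hears} $j$ at time $t$ if $a_{ij}(t)>0$. Consider
\begin{equation}\label{cons}
\dot x_i=\sum_j a_{ij}(t)(x_j-x_i)+v_i ,\quad i\in\mathcal V .
\end{equation}
Its transition matrix $\Phi(t,s)$ is row stochastic. For $\kappa\ge1$ and $\lambda>0$, we speak of a \emph{$(\kappa,\lambda)$-network} if
\begin{equation}\label{contr}
\diam \Phi(t,s)x\le\kappa\ee^{-\lambda(t-s)}\diam x
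\end{equation}
for all $x\in\mathbb R^N$ and $t\ge s\ge0$. By taking inner products, (\ref{contr}) extends to vector-valued and matrix-valued $x_i$.

A network is \emph{uniformly rooted} if there are $T,a>0$ such that, for every $t$, the digraph with an edge from $j$ to $i$ whenever $\int_t^{t+T}a_{ij}\ge a$ has a rooted-out branch. This means that some node, which may depend on $t$, has a path to every other node. The following facts are standard (cf.\ \cite{moreau}).

\begin{lemma}\label{lem_cons}
A uniformly rooted network is a $(\kappa,\lambda)$-network with constants depending only on $N,T,a,\bar a$. For every $(\kappa,\lambda)$-network there are probability vectors $\pi(t)$ such that all solutions of (\ref{cons}) satisfy
\begin{align}
\frac{d}{dt}\sum_i\pi_ix_i&=\sum_i\pi_iv_i,\label{mean}\\
\diam x(t)&\le\kappa\ee^{-\lambda(t-s)}\diam x(s)\nonumber\\
&\quad+\kappa\int_s^t\ee^{-\lambda(t-r)}\diam v(r)\,dr.\label{voc}
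\end{align}
\end{lemma}
\begin{IEEEproof}
Entrywise, $\Phi(t+T,t)\ge\ee^{-N\bar aT}(I+\int_t^{t+T}[a_{ij}])$. So its diagonal entries, and the entries of the edges above, are at least $c=\ee^{-N\bar aT}\min\{1,a\}$. Among $N^2$ consecutive intervals of length $T$, some agent is a root in at least $N$. The set of agents it has reached grows in each of these until it equals $\mathcal V$. Hence one column of $\Phi(t+N^2T,t)$ is bounded below by $c^{N^2}$, and this matrix contracts diameters by the factor $1-c^{N^2}$. This gives (\ref{contr}).

Under (\ref{contr}), the intervals spanned by the entries of $\Phi(t,s)x$ are nested and shrink to a point. Thus all rows of $\Phi(t,s)$ tend to one row $\pi(s)^T$, and $\pi(t)^T\Phi(t,s)=\pi(s)^T$. Variation of constants gives (\ref{mean}) and (\ref{voc}).
\end{IEEEproof}

\subsection{Estimation by Linear Consensus}
As in \cite{source}, agent $i$ has an unknown constant orientation $C_i\in\SO(n)$, and its position obeys $\dot p_i=C_i^Tu_i^i$, where $u_i^i$ is its input in its own frame. When it hears $j$, it receives the variables of $j$ and measures
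\[
C_{ij}=C_iC_j^T,\qquad p_{ji}^i=C_i(p_j-p_i).
\]
Its orientation estimate is $\hat C_i$, and we put $X_i=C_i^T\hat C_i$.

In \cite{source}, the first column of $\hat C_i$ is $z_i/|z_i|$, where $q_i=C_i^Tz_i$ obeys (\ref{cons}) with $v=0$. The exceptional set of this estimator cannot be ignored when a guarantee for all networks is wanted.

\begin{itemize}
\item \emph{Example of failure}: Suppose that the $q_i(0)$ are nonzero and $\sum_iw_iq_i(0)=0$ for a probability vector $w$. On the fixed network $a_{ij}=w_j$ we have $\dot q_i=\sum_jw_jq_j-q_i$. This is a $(1,1)$-network, and $q_i(t)=\ee^{-t}q_i(0)$. So the first columns of the $X_i$ never move and never agree. Whatever nonzero $z_i(0)$ are chosen, some frames produce this situation. For $N>n$, a suitable $w$ exists on a nonempty open set of initial conditions.
\end{itemize}

\subsection{Problem Statement}
Let $p^*=(p_1^*,\dots,p_N^*)$ be the desired formation.

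\begin{problem}\label{prob1}
Design a distributed law such that, for every uniformly rooted network, all frames and every initial state, there are $C^*\in\SO(n)$ and $p_\infty\in\mathbb R^n$ with $\hat C_i\to C_iC^*$ and $p_i\to C^*p_i^*+p_\infty$ for all $i$.
\end{problem}

\begin{problem}\label{prob2}
Under the same conditions and for stationary agents, design estimates $\hat p_i$ that converge to the true positions up to a common rigid motion.
\end{problem}

We measure the orientation error and the shape error by
\begin{align*}
e_R&=\max_{i,j}\|X_i^TX_j-I\|,\\
e_p&=\min_{O\in\SO(n)}\diam\,(p_i-Op_i^*)_{i\in\mathcal V}.
\end{align*}
Note that $e_R=0$ exactly when all $X_i$ equal one orthogonal matrix.

\section{Method for Orientation Estimation}
The agents maintain $N$ candidate frames, called \emph{channels}. A weak nonlinear term amplifies each channel, so that a channel which has become clearly nonsingular throughout the network stays so. When all channels look singular to agent $i$, it pushes channel $i$ away from singularity. Only one agent pushes each channel, so the pushes of different agents cannot cancel. Every agent uses the first nonsingular channel.

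\subsection{Orientation Estimation in $\SO(n)$}
Let $Z=U\Sigma V^T$ be a thin singular value decomposition of $Z\in\mathbb R^{n\times(n-1)}$. We call $UV^T$ a \emph{polar factor} of $Z$. If $\sigma(Z)>0$, it equals $Z(Z^TZ)^{-1/2}$, and a unique last column completes it to a matrix $R(Z)\in\SO(n)$. For $n=3$ this column is a cross product. Define
\[
f(Z)=Uh(\Sigma)V^T,\qquad h(s)=\min\{s,1-s\}.
\]
Then $f(Z)=2\Pi(Z)-Z$, where $\Pi$ is the Frobenius projection onto the convex set $\{\|Z\|\le1/2\}$. Since $\Pi$ is firmly nonexpansive, $f$ is $1$-Lipschitz for $|\cdot|$. Both $f$ and $R$ commute with left multiplication by $\SO(n)$. On $\{\sigma>0\}$ the map $R$ is smooth and
\begin{equation}\label{inv}
DR(Z)[f(Z)]=0,
\end{equation}
because $Z+sf(Z)$ has the same polar factor as $Z$ for small $s$.

Put $\varepsilon=1/(300\rho N)$. Agent $i$ holds matrices $Z_{i,1},\dots,Z_{i,N}$ and $P_i$ in $\mathbb R^{n\times(n-1)}$, with $\|P_i\|\le1$, and a timer $\theta_i\in[0,\varepsilon)$. With a gain $\mu_i>0$, they evolve by $\dot\theta_i=\mu_i$, $\dot P_i=0$ and
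\begin{align}
\dot Z_{i,k}&=\sum_ja_{ij}(C_{ij}Z_{j,k}-Z_{i,k})\nonumber\\
&\quad+\mu_i\big(f(Z_{i,k})+\mathbf 1_{i=k}P_i\big).\label{est}
\end{align}
When $\theta_i$ reaches $\varepsilon$, agent $i$ \emph{ticks}. It resets $\theta_i$ to $0$ and sets
\begin{equation}\label{push}
P_i=\begin{cases}\text{a polar factor of }Z_{i,i},&\max_k\sigma(Z_{i,k})<\frac1N,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Any polar factor may be chosen, and the timers need not be synchronized. With $\alpha_{i,k}=\min\{1,\max\{0,4\sigma(Z_{i,k})-1\}\}$, the estimate is
\begin{equation}\label{out}
\hat C_i=\sum_{k:\,\alpha_{i,k}>0}\alpha_{i,k}\prod_{l<k}(1-\alpha_{i,l})\,R(Z_{i,k}).
\end{equation}
It is a locally Lipschitz function of the channels and satisfies $\|\hat C_i\|\le1$. During transients it need not be a rotation.

We use two choices of gain. The first needs no information on the network:
\begin{equation}\label{gain1}
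\mu_i=\zeta_i^{-1/2},\qquad\dot\zeta_i=1+\sum_ja_{ij}(\zeta_j-\zeta_i),
\end{equation}
with state $\zeta_i\in[1,\infty)$. The second is constant:
\begin{equation}\label{gain2}
\mu_i=\mu,\qquad 0<\mu\le\mu_*:=\frac{\lambda\varepsilon^2}{14\rho\kappa}.
\end{equation}
In both cases ticks do not accumulate and (\ref{est}) is globally Lipschitz between ticks, so solutions exist for all time. The numerical constants have not been optimized.

\subsection{Analysis of the Convergence}
Let $Q_{i,k}=C_i^TZ_{i,k}$. To treat both gains at once, we study
\begin{align}
\dot Q_{i,k}&=\sum_ja_{ij}(Q_{j,k}-Q_{i,k})\nonumber\\
&\quad+\mu(t)\big(f(Q_{i,k})+\mathbf 1_{i=k}C_i^TP_i+D_{i,k}\big),\label{Q}
\end{align}
together with (\ref{push}) and (\ref{out}), where the $D_{i,k}$ are measurable disturbances.

\begin{assumption}\label{ass}
The network is a $(\kappa,\lambda)$-network. The gain is continuous, $0<\mu(t)\le\bar\mu\le\mu_*$, and $\tau(t):=\int_0^t\mu\to\infty$. The disturbances satisfy $\delta(t):=\max_{i,k}|D_{i,k}(t)|\le\varepsilon^2$. Measured in $\tau$, every agent first ticks by time $2\varepsilon$, and its consecutive ticks are between $\varepsilon/2$ and $2\varepsilon$ apart.
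\end{assumption}

Define
\begin{gather*}
S_k=\sum_i\pi_iQ_{i,k},\qquad d=\max_{i,j,k}|Q_{i,k}-Q_{j,k}|,\\
M_0=\max_{i,k}\|Z_{i,k}(0)\|,\quad\mathcal K=\{Z:\sigma(Z)\ge\tfrac12,\ \|Z\|\le3\}.
\end{gather*}
Note that $|Q_{i,k}-S_k|\le d$.

\begin{lemma}\label{lem_key}
Under Assumption~\ref{ass}, define $T_0$ by
\[
\tau(T_0)=\log(1+2M_0)+15N+3 .
\]
There is a set $J$, the union of $[0,T_0]$ and at most $N-1$ closed intervals of $\tau$-length $25$, and a nonincreasing index $k(t)$, $t\ge T_0$, which changes only at right endpoints of these intervals, such that for all $t\ge T_0$ and all $i$:
\begin{enumerate}
\item $P_i=0$ and $d\le\varepsilon^2$;
\item $S_{k(t)}$ and $Q_{i,k(t)}$ lie in $\mathcal K$;
\item $X_i=R(Q_{i,k(t)})$ if $t\notin J$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Throughout this proof time is measured in $\tau$. Then (\ref{mean}) remains valid, and (\ref{voc}) holds with the rate $\Lambda=\lambda/\bar\mu\ge14\rho\kappa/\varepsilon^2$.

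\emph{Step 1: Approximate consensus.} Write $f(Q)=2\Pi(Q)-Q$ and note that $\|2\Pi(Q)\|\le1$. Since $\Phi$ is stochastic, variation of constants gives
\begin{equation}\label{norm}
\|Q_{i,k}(\tau)\|\le\ee^{-\tau}M_0+(2+\varepsilon^2)(1-\ee^{-\tau}).
\end{equation}
This is at most $3$ for $\tau\ge\tau_1:=\log(1+2M_0)$. From then on $\|f(Q_{i,k})\|\le2$, so the last bracket in (\ref{Q}) has Frobenius norm at most $4\rho$. By (\ref{voc}), for $\tau\ge\tau_2:=\tau_1+1$,
\[
d\le6\rho\kappa\ee^{-\Lambda}+8\rho\kappa/\Lambda\le14\rho\kappa/\Lambda\le\varepsilon^2 .
\]
By (\ref{mean}), we have $|dS_k/d\tau|\le4\rho$ for $\tau\ge\tau_1$, and
\begin{equation}\label{S}
\frac{dS_k}{d\tau}=f(S_k)+\pi_kC_k^TP_k+E_k,\quad|E_k|\le d+\delta .
\end{equation}
Put $y_k=\sigma(S_k)$. After $\tau_2$, it differs from each $\sigma(Z_{i,k})$ by at most $\varepsilon^2$.

\emph{Step 2: Between two ticks.} Let $s\ge\tau_2$ and $s+\ell$ be consecutive ticks of agent $k$, and let $A=Q_{k,k}(s)$. By (\ref{push}), there is a decomposition $A=U\Sigma V^T$ such that $C_k^TP_k=\chi UV^T$ between these ticks, with $\chi\in\{0,1\}$. Put $W=\chi\int_s^{s+\ell}\pi_k\ge0$ and
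\[
A'=A+\ell f(A)+WUV^T=U(\Sigma+\ell h(\Sigma)+WI)V^T .
\]
The function $x+\ell h(x)$ is increasing and vanishes at $0$. Hence $\sigma(A')=\sigma(A)+\ell h(\sigma(A))+W$. Since $|S_k(r)-A|\le\varepsilon^2+4\rho(r-s)$, integrating (\ref{S}) gives
\[
|S_k(s+\ell)-A'|\le\varepsilon^2+3\ell\varepsilon^2+2\rho\ell^2 .
\]
Replacing $\sigma(A)$ by $y_k(s)$ in the formula for $\sigma(A')$ costs at most $(1+\ell)\varepsilon^2$. As $\varepsilon/2\le\ell\le2\varepsilon$, the total error is at most
\[
(2+4\ell)\varepsilon^2+2\rho\ell^2\le11\rho\varepsilon^2\le\frac{\ell}{12N}.
\]
Therefore
\begin{equation}\label{step}
y_k(s+\ell)\ge y_k(s)+\ell h(y_k(s))+W-\frac{\ell}{12N}.
\end{equation}

\emph{Step 3: Growth is irreversible.} Let $\frac1{3N}\le\beta\le\frac15$ and $s_0\ge\tau_2$. We claim that
\begin{equation}\label{grow}
y_k(s_0)\ge\beta\ \Longrightarrow\ y_k\ge0.7\ \text{ on }[s_0+5/\beta,\infty).
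\end{equation}
Between consecutive ticks of $k$, the value $y_k$ changes by at most $8\rho\varepsilon\le\beta/2$. So $y_k\ge\beta/2$ at the first tick after $s_0$. If $y_k\in[\beta/2,1-\beta/2]$ at a tick, then $h(y_k)\ge\beta/2$, and by (\ref{step}) the value at the next tick is larger by at least $\ell\beta/4$. If $y_k>1-\beta/2$ at a tick, the value at the next tick is at least $1-\beta$. Hence the values at ticks reach $1-\beta$ within time $4/\beta+4\varepsilon\le5/\beta$ and never fall below it again. Between these ticks $y_k\ge1-3\beta/2\ge0.7$, which proves (\ref{grow}).

\emph{Step 4: Some channel starts to grow.} Suppose that $y_k<\frac1{3N}$ on $[\tau_2,\tau_2+1]$ for all $k$. Then every tick in this interval has $\chi=1$, and $h(y_k)\ge0$. Adding (\ref{step}) over the consecutive ticks of $k$ in the interval gives
\[
\frac1{3N}>\int_{\tau_2+2\varepsilon}^{\tau_2+1-2\varepsilon}\pi_k\,d\tau-\frac1{12N}.
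\]
Summing over $k$ yields $\frac13>1-4\varepsilon-\frac1{12}$, which is false. By (\ref{grow}), some index $k_0$ therefore has $y_{k_0}\ge0.7$ from time $\tau_2+1+15N$ on. All later ticks set $P_i=0$. This proves 1).

\emph{Step 5: Selection.} For $k\ne k_0$, let $s_k$ be the first time $\tau\ge\tau(T_0)$ at which $y_k\ge1/5$, and let $J_k=[s_k,s_k+25]$. If there is no such time, let $s_k=\infty$ and $J_k=\emptyset$. On $[\tau(T_0),s_k)$ we have $\sigma(Z_{i,k})<1/4$, so $\alpha_{i,k}=0$ for all $i$. From $s_k+25$ on, (\ref{grow}) gives $S_k,Q_{i,k}\in\mathcal K$, so $\alpha_{i,k}=1$ for all $i$. The latter holds for $k_0$ from $\tau(T_0)$ on. Let $J$ consist of the initial interval and the $J_k$. Let $k(t)$ be the least among $k_0$ and the indices $k$ with $s_k+25\le\tau(t)$. Then 2) holds, and 3) follows from (\ref{out}).
\end{IEEEproof}

The singular values of a channel move on the slow time scale $1/\mu$. The next lemma shows that this slow motion does not limit the asymptotic rate of the estimates.

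\begin{lemma}\label{lem_rate}
Under Assumption~\ref{ass}, let $\lambda'=\lambda-\kappa\bar\mu>0$ and $B(t)=R(S_{k(t)}(t))$. There is $c_n$, depending only on $n$, such that for $t\ge T_0$,
\begin{gather}
d(t)\le\kappa\ee^{-\lambda'(t-T_0)}+2\kappa\bar\mu\int_{T_0}^t\ee^{-\lambda'(t-r)}\delta(r)\,dr,\label{d}\\
\|X_i-B\|\le c_nd+2\cdot\mathbf 1_J,\qquad\|\dot B\|\le c_n\bar\mu(d+\delta).\label{B}
\end{gather}
The last bound holds almost everywhere between the changes of $k(t)$, where $B$ is absolutely continuous.
\end{lemma}
\begin{IEEEproof}
After $T_0$ all $P_i$ vanish. Since $f$ is $1$-Lipschitz and $d(T_0)\le1$, (\ref{voc}) gives $d\le\eta$, where
\[
\eta(t)=\kappa\ee^{-\lambda(t-T_0)}+\kappa\bar\mu\int_{T_0}^t\ee^{-\lambda(t-r)}(d+2\delta)\,dr .
\]
Then $\dot\eta\le-\lambda'\eta+2\kappa\bar\mu\delta$, which proves (\ref{d}). On the compact set $\mathcal K$, the map $R$ is Lipschitz and has a bounded derivative. With Lemma~\ref{lem_key} and $\|X_i\|\le1$, this gives the first bound in (\ref{B}). By (\ref{S}) and (\ref{inv}), $\dot B=\mu\,DR(S_k)[E_k]$ with $k=k(t)$, which gives the second.
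\end{IEEEproof}

\section{Formation Control in $n$-D Space}
We combine the estimator with the control law of \cite{source},
\begin{equation}\label{ctrl}
u_i^i=\sum_ja_{ij}\big(p_{ji}^i-\hat C_i(p_j^*-p_i^*)\big).
\end{equation}
In the global frame it reads
\begin{equation}\label{closed}
\dot p_i=\sum_ja_{ij}\big(p_j-p_i-X_i(p_j^*-p_i^*)\big).
\end{equation}
By Lemma~\ref{lem_cons}, the following theorem solves Problem~\ref{prob1}.

\begin{theorem}\label{thm_main}
Consider the estimation law (\ref{est})--(\ref{out}) with the gain (\ref{gain1}) and the control law (\ref{ctrl}) on any $(\kappa,\lambda)$-network. For all frames, all initial positions and all initial controller states, there are $C^*\in\SO(n)$ and $p_\infty\in\mathbb R^n$ such that, for every $\lambda_0<\lambda$ and all $i$,
\[
\|\hat C_i(t)-C_iC^*\|+|p_i(t)-C^*p_i^*-p_\infty|=O(\ee^{-\lambda_0t}).
\]
The implied constant depends on $\lambda_0$ and on the trajectory. Moreover, $\hat C_i(t)\in\SO(n)$ for all large $t$.
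\end{theorem}
\begin{IEEEproof}
The variables $\zeta_i-t$ obey (\ref{cons}) with $v=0$. Hence $\zeta_i=t+c+O(\ee^{-\lambda t})$ for some $c\ge1$. With $\mu(t)=(t+c)^{-1/2}$, we get $\mu_i/\mu=1+O(\ee^{-\lambda t})$.

The local term in the equation for $Q_{i,k}$ has the form $\mu_i(Y_{i,k}-Q_{i,k})$ with $\|Y_{i,k}\|\le2$. So $Q_{i,k}(t)$ is an average of initial values and past values of the $Y_{j,k}$, and $\|Q_{i,k}\|\le\max\{M_0,2\}$. Thus (\ref{Q}) holds with
\[
D_{i,k}=\Big(\frac{\mu_i}{\mu}-1\Big)\big(f(Q_{i,k})+\mathbf 1_{i=k}C_i^TP_i\big)=O(\ee^{-\lambda t}).
\]
Choose $t_*$ so large that $\bar\mu:=\mu(t_*)\le\mu_*$, that $\lambda'=\lambda-\kappa\bar\mu>\lambda_0$, and that $\delta\le\varepsilon^2$ and $\frac12\le\mu_i/\mu\le2$ after $t_*$. Then Assumption~\ref{ass} holds with $t_*$ as the origin of time.

By (\ref{d}), $d=O(\ee^{-\lambda't})$. The set $J$ is bounded. Beyond it, the $X_i$ are rotations, $B$ has no jumps, and $\dot B=O(\ee^{-\lambda't})$ by (\ref{B}). So $B$ has a limit $C^*\in\SO(n)$, and $X_i-C^*=O(\ee^{-\lambda't})$.

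Finally, $e_i=p_i-C^*p_i^*$ obeys (\ref{cons}) with
\[
v_i=\sum_ja_{ij}(C^*-X_i)(p_j^*-p_i^*)=O(\ee^{-\lambda't}).
\]
By (\ref{voc}), $\diam e=O(\ee^{-\lambda't})$. By (\ref{mean}), $\sum_i\pi_ie_i$ converges at this rate to a point $p_\infty$.
\end{IEEEproof}

If (\ref{ctrl}) uses the weights of another $(\kappa_1,\lambda_1)$-network, the same proof gives every rate below $\min\{\lambda,\lambda_1\}$. This covers the gains $k_ul_{ij}$ of \cite{source}.

We next consider the constant gain and allow disturbances.

\begin{theorem}\label{thm_uniform}
Consider (\ref{est})--(\ref{out}) with the gain (\ref{gain2}) and the control law (\ref{ctrl}) on any $(\kappa,\lambda)$-network, with any frames and initial state. Let $0\le\bar\delta\le\varepsilon^2$. Let measurable disturbances of norm $|\cdot|$ at most $\mu\bar\delta$ and $\bar\delta$ be added to (\ref{est}) and (\ref{closed}), respectively. Put
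\[
T_0=\frac{\log(1+2M_0)+15N+3}{\mu},\qquad\lambda'=\lambda-\kappa\mu .
\]
Then there is a set $J$, the union of $[0,T_0]$ and at most $N-1$ intervals of length $25/\mu$, such that for all $t\ge0$,
\begin{equation}\label{unif}
e_R(t)+e_p(t)\le\kappa\ee^{-\lambda t}e_p(0)+K\big(\ee^{-\lambda'\dist(t,J)}+\bar\delta\big).
\end{equation}
The constant $K$ depends only on $n,N,\kappa,\lambda,\mu,\bar a$ and $p^*$.
\end{theorem}
\begin{IEEEproof}
Assumption~\ref{ass} holds with $\bar\mu=\mu$. Take $J$ and $B$ from Lemmas~\ref{lem_key} and \ref{lem_rate}. On $[0,T_0)$, let $B$ be a constant rotation attaining the minimum in $e_p(0)$. Then $B$ has at most $N$ jumps, all at points of $J$. Below, $K_1$ and $K_2$ depend on the same quantities as $K$. By (\ref{d}) and (\ref{B}),
\[
\|X_i-B\|+\|\dot B\|\le K_1\gamma,\quad\gamma(t)=\mathbf 1_J(t)+\ee^{-\lambda'(t-T_0)_+}+\bar\delta .
\]
Since $e_R\le2\max_i\|X_i-B\|$ and $(t-T_0)_+\ge\dist(t,J)$, the bound on $e_R$ follows.

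Between jumps, $e_i=p_i-Bp_i^*$ obeys (\ref{cons}), where $v_i$ is the sum of the disturbance and
\[
\sum_ja_{ij}(B-X_i)(p_j^*-p_i^*)-\dot Bp_i^* .
\]
Each jump adds to $e$ a vector of diameter at most $2\diam p^*$. By (\ref{contr}) and variation of constants,
\begin{align*}
e_p(t)\le\diam e(t)&\le\kappa\ee^{-\lambda t}e_p(0)+K_2\ee^{-\lambda\dist(t,J)}\\
&\quad+K_2\int_0^t\ee^{-\lambda(t-r)}\gamma(r)\,dr .
\end{align*}
The three terms of $\gamma$ contribute at most $\ee^{-\lambda\dist(t,J)}/\lambda$, $\ee^{-\lambda'(t-T_0)_+}/(\kappa\mu)$ and $\bar\delta/\lambda$ to the integral. This proves (\ref{unif}).
\end{IEEEproof}

We call the intervals that follow $[0,T_0]$ \emph{delayed transients}. Their locations depend on the trajectory, but the bounds on their number and length do not. The theorem covers small measurement errors. If $M_0\le3$, then (\ref{norm}) keeps $\|Z_{i,k}\|\le3$, so errors of spectral norm $\nu$ in the $C_{ij}$ correspond to $\bar\delta=3\rho N\bar a\nu/\mu$, provided this is below $\varepsilon^2$. Errors in $p^i_{ji}$ enter (\ref{closed}) additively.

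\section{Network Localization in $n$-D Space}
For stationary agents we use the position estimator of \cite{source},
\begin{equation}\label{loc}
\dot{\hat p}_i=\sum_ja_{ij}\big(\hat p_j-\hat p_i-\hat C_i^Tp_{ji}^i\big).
\end{equation}
Since $\hat C_i^Tp_{ji}^i=X_i^T(p_j-p_i)$, this is (\ref{closed}) with $(p,p^*,X_i)$ replaced by $(\hat p,p,X_i^T)$. The proofs of Section IV apply with $B^T$ in place of $B$ and solve Problem~\ref{prob2}.

\begin{corollary}
Consider (\ref{est})--(\ref{out}) and (\ref{loc}) on a $(\kappa,\lambda)$-network, with any frames and initial state. With the gain (\ref{gain1}), there are $C^*\in\SO(n)$ and $\hat p_\infty$ such that $\hat p_i-(C^*)^Tp_i-\hat p_\infty=O(\ee^{-\lambda_0t})$ for every $\lambda_0<\lambda$. With the gain (\ref{gain2}), Theorem~\ref{thm_uniform} holds with $(p,p^*)$ replaced by $(\hat p,p)$.
\end{corollary}

\section{Necessity of the Delayed Transients}
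In this section, a \emph{law} is any deterministic controller with prescribed initial states and a unique solution for all $t\ge0$. Agent $i$ may use its index, $N$, $p^*$, the time, its weights $a_{ij}$, and the measurements and messages from the agents it hears. There are no disturbances. We consider two classes.
\begin{itemize}
\item A law is \emph{continuous} if, on the fixed networks $a_{ij}=w_j$ with $w$ a probability vector, $\hat C_i(t)$ and $p_i(t)$ depend continuously on $w$ and the frames for each $t$. This includes locally Lipschitz differential equations of any order with continuous outputs.
\item A law is \emph{sampled} if measurements and messages are obtained only at the times $0,\Delta,2\Delta,\dots$ for some $\Delta>0$, and a message does not depend on data obtained at the same instant. It may be discontinuous and have unlimited memory.
\end{itemize}

Let $H=\operatorname{diag}(-1,-1,1,\dots,1)\in\SO(n)$. We need a Borsuk--Ulam type statement, which follows from the classical cup-length argument and the basic properties of Stiefel--Whitney classes \cite{milnor}.

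\begin{lemma}\label{lem_top}
Let $F_1,\dots,F_m:\mathbb S^M\to\mathbb R^{n\times n}$ and $\psi:\mathbb S^M\to\mathbb R^q$ be continuous, with $F_l(-\xi)=HF_l(\xi)$ and $\psi(-\xi)=-\psi(\xi)$. If $2m+q\le M$, then there is $\xi$ with $\psi(\xi)=0$ and $\det F_l(\xi)=0$ for all $l$.
\end{lemma}
\begin{IEEEproof}
Otherwise the open sets $\mathcal U_0=\{\psi\ne0\}$ and $\mathcal U_l=\{\det F_l\ne0\}$ cover $\mathbb{RP}^M$. Let $\mathcal L$ be the tautological line bundle, whose sections are the odd functions. Its first Stiefel--Whitney class $\omega$ satisfies $\omega^M\ne0$ in mod $2$ cohomology. Over $\mathcal U_0$, the map $\psi$ is a nowhere zero section of $\mathcal L^{\oplus q}$, so the top class $\omega^q$ vanishes there. (If $q=0$, then $\mathcal U_0$ is empty.) Over $\mathcal U_l$, the columns of $F_l$ trivialize $\mathcal L\oplus\mathcal L\oplus\mathbb R^{n-2}$, so its second class $\omega^2$ vanishes there. A product of classes that vanish on the respective members of an open cover is zero. Hence $\omega^{2m+q}=0$, a contradiction.
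\end{IEEEproof}

\begin{theorem}\label{thm_lower}
Fix initial positions whose first two coordinates are zero. For a continuous law let $m=N-1$ and $m'=N-n$. For a sampled law let $m=\lfloor(N-1)/2\rfloor$ and $m'=\lfloor(N-n)/2\rfloor$.
\begin{enumerate}
\item For any times $0\le t_1\le\dots\le t_m$, there are frames and a $(1,1)$-network with $\bar a=1$ such that $e_R(t_l)\ge1$ for all $l$.
\item Suppose that $m'\ge1$ and that any $n$ of the $p_i^*$ are affinely independent. There is $c>0$, depending only on $p^*$, such that for any times $0\le t_1\le\dots\le t_{m'}$ there are frames and such a network with $e_p(t_l)\ge c$ for all $l$.
\end{enumerate}
For a continuous law the network is fixed. For a sampled law it has weights in $\{0,1\}$, switches only at sampling times, and always contains an agent heard by all others.
\end{theorem}
\begin{IEEEproof}
Let $\xi$ range over the unit sphere of $\mathbb C^N$ for a continuous law, and of $\mathbb R^N$ for a sampled law. Its dimension is $M=2N-1$ or $M=N-1$. Put $w_i=|\xi_i|^2$ and $g_i=\xi_i/|\xi_i|$, with $g_i=1$ if $\xi_i=0$. Let $C_i^T$ be the rotation by $\arg g_i$ in the first two coordinates.

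On a given network, replacing all $g_i$ by $-g_i$ rotates the whole experiment by $H$ and leaves all measurements unchanged. Thus it replaces $(X_i,p_i)$ by $(HX_i,Hp_i)$.

We construct a $(1,1)$-network and probability vectors $b(t)$, both depending only on $w$, with the following properties.
\begin{itemize}
\item[(i)] Each $b(t)$ is continuous in $w$. Its support lies in that of $w$ and does not grow with $t$.
\item[(ii)] For each $t$ and $i$, the map $\xi\mapsto(X_i(t),p_i(t))$ is bounded. On $\{b_i(t)>0\}$ it is continuous, and it is multiplied by $H$ when $\xi$ changes sign.
\end{itemize}

\emph{Continuous laws.} Take $a_{ij}=w_j$ and $b(t)=w$. An agent $j$ with $\xi_j=0$ is heard by nobody, so $g_j$ does not affect the other agents. This gives the sign rule in (ii). Boundedness follows from compactness of the set of pairs $(w,g)$. If a sequence tends to $\xi$, every limit point of the corresponding $g$ agrees with $g(\xi)$ on the support of $\xi$. This gives the continuity in (ii).

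\emph{Sampled laws.} For a probability vector $b$, let
\begin{gather*}
\vartheta_i(b)=\frac{i}{N+1}\max_jb_j,\qquad\mathcal N_i(b)=\{j:b_j>\vartheta_i(b)\},\\
\varphi_i(b)=b_i\prod_j|b_j-\vartheta_i(b)| .
\end{gather*}
Suppose that $b$ has $s$ positive entries. At most $s-1$ entries lie strictly between $0$ and $\max_jb_j$, whereas the $s$ thresholds $\vartheta_i$ with $b_i>0$ are distinct and lie in that range. Hence $\varphi(b)\ne0$. Define $b^0=w$ and
\[
b^r=\varphi(b^{r-1})\Big/\sum_i\varphi_i(b^{r-1}).
\]
In round $r$, that is, on $[(r-1)\Delta,r\Delta)$, let $b(t)=b^r$. In this round let $a_{ij}=1$ if $j\in\mathcal N_i(b^{r-1})\setminus\{i\}$, and $a_{ij}=0$ otherwise. Property (i) is clear.

An agent $j$ that maximizes $b^{r-1}_j$ is heard by all others in round $r$. For scalar solutions of (\ref{cons}) with $v=0$, we thus have $\frac{d}{dt}\max x\le x_j-\max x$ and $\frac{d}{dt}\min x\ge x_j-\min x$ almost everywhere. So this is a $(1,1)$-network.

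We claim that if $b_i^r>0$ at $\xi$, then $g_i$ and the history of agent $i$ through round $r$ are constant near $\xi$, and that this history involves only frames of agents in the support of $w$. For $r=0$ this holds because $\xi_i\ne0$. Let $b_i^r>0$ with $r\ge1$. Then $b_i^{r-1}>0$ and no entry of $b^{r-1}$ equals $\vartheta_i(b^{r-1})$. Hence $\mathcal N_i(b^{r-1})$ is constant near $\xi$, and each of its members has $b_j^{r-1}>0$. The history of $i$ through round $r$ is determined by this set and by the frames and histories through round $r-1$ of $i$ and of these members. The claim follows by induction. It gives the continuity and the sign rule in (ii). Boundedness holds because only finitely many executions occur up to time $t$.

\emph{Proof of 1).} By (i) and (ii), the maps
\[
F_l=\sum_jb_j(t_l)X_j(t_l)
\]
satisfy the hypotheses of Lemma~\ref{lem_top} with $q=0$. Take $\xi$ at which all of them are singular. Fix $l$ and a unit vector $v$ with $F_lv=0$. At time $t_l$ we have $\sum_jb_j\,v^TX_1^TX_jv=0$. So $v^TX_1^TX_jv\le0$ for some $j$, and $e_R(t_l)\ge1$.

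\emph{Proof of 2).} For $\mathcal I=\{i_1<\dots<i_n\}\subset\mathcal V$, let $A_{\mathcal I}(p)$ have the columns $p_{i_2}-p_{i_1},\dots,p_{i_n}-p_{i_1}$, followed by their generalized cross product. Then $A_{\mathcal I}(p^*)$ is invertible. The map $G_{\mathcal I}(p)=A_{\mathcal I}(p)A_{\mathcal I}(p^*)^{-1}$ is continuous and translation invariant, and $G_{\mathcal I}(Op)=OG_{\mathcal I}(p)$ for $O\in\SO(n)$. Hence there is $c>0$ such that, whenever $e_p<c$, all $G_{\mathcal I}(p)$ are within spectral distance $1/2$ of one rotation. Define
\begin{align*}
F_l&=\sum_{|\mathcal I|=n}\Big(\prod_{i\in\mathcal I}b_i(t_l)\Big)G_{\mathcal I}(p(t_l)),\\
\psi&=\Big(\sum_j j^{\,r}\,b_j(t_{m'})\,g_j\Big)_{r=0,\dots,n-2}.
\end{align*}
By (i) and (ii), Lemma~\ref{lem_top} applies, with $q=2(n-1)$ for a continuous law and $q=n-1$ for a sampled law. In both cases $2m'+q\le M$. Take the resulting point $\xi$. Since $\psi(\xi)=0$ and Vandermonde matrices are invertible, $b(t_{m'})$ has at least $n$ positive entries. By (i), so has every $b(t_l)$. If $e_p(t_l)<c$, then $F_l(\xi)$ is a positive multiple of a matrix within distance $1/2$ of a rotation. This contradicts $\det F_l(\xi)=0$.
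\end{IEEEproof}

\begin{corollary}\label{cor_opt}
Suppose that a law satisfies a bound of the form (\ref{unif}), with $\bar\delta=0$, for all frames and all $(1,1)$-networks with $\bar a=1$. The constants, the positive rates, $T_0$ and the interval length may take any values independent of the frames and the network. Then the number of delayed transients allowed is at least $N-1$ if the law is continuous, and at least $\lfloor(N-1)/2\rfloor$ if it is sampled. The number $N-1$ is attained by a continuous law.
\end{corollary}
\begin{IEEEproof}
Apply part 1) of Theorem~\ref{thm_lower} with $t_l=lT$. For large $T$, (\ref{unif}) forces each $t_l$ to lie within a fixed distance of a delayed transient, and no transient can serve two of these times.

For the last statement, take the law of Theorem~\ref{thm_uniform} with $P_i(0)=0$ and $Z_{i,k}(0)=\mathbf 1_{i=k}\bar I$, where $\bar I$ consists of the first $n-1$ columns of the identity. While all $P_i$ vanish, $Q_{i,k}=x_{i,k}C_k^T\bar I$, where
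\[
\dot x_{i,k}=\sum_ja_{ij}(x_{j,k}-x_{i,k})+\mu h(x_{i,k}).
\]
The $x_{i,k}$ remain in $[0,1]$, where $h\ge0$. Hence $\sum_kx_{i,k}\ge1$ at all times, and (\ref{push}) always returns $P_i=0$. The closed loop is then a locally Lipschitz differential equation with a continuous output, so the law is continuous.
\end{IEEEproof}

These lower bounds concern guarantees that are uniform over a class of networks. They do not restrict a law designed for one known graph.

\section{Conclusion}
This paper gave an orientation estimator for numbered agents under which formation control and localization converge exponentially from every initial state on every uniformly rooted switching digraph. With a small constant gain, the error bound is uniform and tolerates small disturbances, up to $N-1$ delayed transients. This number is optimal among deterministic continuous laws. We have not determined the exact number for sampled laws, nor for the shape error alone. It also remains open whether the same guarantees can be obtained with a number of auxiliary variables per agent that is independent of $N$.

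\end{document}
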